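# The size-free exponent of weakened fictitious play in two-person zero-sum games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical a priori bounds for fictitious play, and for its weakened form with nearly best replies, deteriorate with the number of pure strategies. We prove a bound in which this number does not occur. Let the pay-off matrix have rank at most $d$ after its row and column effects are removed, and let replies be within $\delta$ of the best cumulative score, with pay-offs scaled to $[0,1]$. Then for every small $\varepsilon>0$ the error after $n$ stages is at most $C(d,\varepsilon)((1+\delta)/n)^{1/(2d+2)-\varepsilon}$, plus a term of order $1/n$ for the initial scores. In particular, games with $r$ rows admit every exponent below $1/(2r)$, uniformly in the number of columns. If $\delta\ge1$ and non-zero initial scores are allowed, no exponent above $1/(2d+2)$ is possible, even for games with $d+1$ rows.

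*Key words:* a priori bounds, convergence rate, fictitious play, rank, zero-sum games.

## 1 Introduction

Let $A=(a_{ij})\in\mathbb R^{r\times s}$ be the pay-off matrix of a zero-sum game, with range $a=\max a_{ij}-\min a_{ij}>0$. In fictitious play each player keeps a cumulative score for every pure strategy and repeatedly plays a best one. The method is mainly of interest when $A$ is too large to store, so one would like error bounds that remain useful for large $r$ and $s$.

The procedure is due to Brown [1951]. Robinson [1951] proved convergence, and Shapiro [1958] obtained the rate $n^{-1/(r+s-2)}$. Van der Genugten [2000] allowed strategies whose score is within $a\delta(n)$ of the best. His theorem 2.5 bounds the difference $\Delta(n)$ between the best scores of the two players by
$$\Delta(n)\le\Delta(0)+a\,n^{1-\frac1{r+s-2}}\Big\{c^{r+s}+\frac{2c}{c-1}\delta(n)\Big\},\qquad c\approx1.696. \tag{1.1}$$
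Leslie and Collins [2006] showed that $\delta(n)=o(n)$ suffices for convergence, without giving a rate.

Later quantitative work concerns special games or lower bounds. Abernethy, Lai and Wibisono [2021] prove the rate $n^{-1/2}$ for diagonal matrices with a fixed tie-breaking order. Daskalakis and Pan [2014] show that adversarial tie-breaking can slow play on the $r\times r$ identity matrix to $n^{-1/r}$. Wang [2025] obtains $n^{-1/3}$ without ties, and Abernethy, Lazarsfeld and Wibisono [2026] obtain $n^{-1/k}$ for every $k\ge2$. The last paper still quotes Shapiro's rate as the general upper bound. For games on polytopes, Gidel, Jebara and Lacoste-Julien [2017] apply that rate to the vertices.

This paper has two aims. The first is to remove $r$ and $s$ from both the exponent and the constant of (1.1). They are replaced by the rank $d\le\min(r,s)-1$ of the interaction part of $A$. The new exponent is $1/(2d+2)$, up to an arbitrarily small loss, and it applies to the ratio $(1+\delta(n))/n$. The second aim is to show that this exponent is the true one for the class of processes covered by (1.1). Its denominator is twice that in the examples of Daskalakis and Pan.

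Section 2 states both results. Section 3 contains the main theorem, a packing estimate that replaces Robinson's induction on submatrices. Section 4 deduces the upper bound, section 5 constructs the slow games, and section 6 has concluding remarks.

## 2 Size-free bounds for weakened fictitious play

We use the framework of Van der Genugten [2000].

**Definition 2.1** A *vector system* for $A$ consists of arbitrary initial scores $U(0)\in\mathbb R^r$, $V(0)\in\mathbb R^s$ and updates
$$U(n)=U(n-1)+A\mu(n),\qquad V(n)=V(n-1)+\lambda(n)A,$$
where $\lambda(n)$, $\mu(n)$ are mixed strategies of players I and II. It has *accuracy* $\gamma(n)\ge0$ if
$$\lambda_i(n)=0\ \text{ when }U_i(n-1)<\max U(n-1)-a\gamma(n),$$
$$\mu_j(n)=0\ \text{ when }V_j(n-1)>\min V(n-1)+a\gamma(n).$$

We write $\Delta(n)=\max U(n)-\min V(n)$ and $\delta(n)=\max_{k\le n}\gamma(k)$. Let $p(n)$, $q(n)$ be the averages of the first $n$ updates of the two players. The game value lies between $\min p(n)A$ and $\max Aq(n)$. Since $U(n)=U(0)+nAq(n)$ and $V(n)=V(0)+np(n)A$, we have
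$$\Delta(n)-\Delta(0)\le n\{\max Aq(n)-\min p(n)A\}\le\Delta(n)-\Delta(0)+R_0, \tag{2.1}$$
where $R_0$ is the sum of the ranges of $U(0)$ and $V(0)$. So bounds for $\Delta(n)-\Delta(0)$ are bounds for the error in the value and in both strategies.

The *interaction rank* of $A$ is
$$d(A)=\operatorname{rank}\,(a_{ij}-a_{i1}-a_{1j}+a_{11})\le\min\{r-1,\ s-1,\ \operatorname{rank}A\}.$$

**Theorem 2.2** For every integer $d\ge0$ and every $0<\varepsilon<1/(2d+2)$ there is a constant $C(d,\varepsilon)$ with the following property. For every matrix with $d(A)\le d$, every vector system and every $n\ge1$,
$$|\Delta(n)-\Delta(0)|\le C(d,\varepsilon)\,a\,n\Big(\frac{1+\delta(n)}{n}\Big)^{\frac1{2d+2}-\varepsilon}. \tag{2.2}$$

**Proof.** See section 4, which rests on theorem 3.1. ■

**Theorem 2.3** For every $r\ge1$ there is a $c_r>0$ with the following property. For all $\gamma\ge1$ and integers $n\ge\gamma$ there are an $r\times(n+2)$ matrix and a vector system with $\Delta(0)=0$ and constant accuracy $\gamma$ such that
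$$\Delta(n)\ge c_r\,a\,n\,(\gamma/n)^{\frac1{2r}}.$$

**Proof.** See section 5. ■

Take $r=d+1$. Then the two theorems show that $1/(2d+2)$ is the supremum of the exponents for which (2.2) can hold with a constant independent of the matrix. Likewise $1/(2r)$ is the supremum for games with $r$ rows.

**Remark 1.** For small $\varepsilon$ the exponent in (2.2) exceeds that in (1.1) whenever $2d+2<r+s-2$. This includes every game with $|r-s|\ge3$. In the remaining cases (1.1) has the better exponent for bounded $\delta(n)$, with a constant exponential in $r+s$. In all cases (2.2) gives a rate as soon as $\delta(n)=o(n)$, whereas (1.1) needs $\delta(n)=o(n^{1/(r+s-2)})$.

**Remark 2.** The proof of theorem 2.2 uses the accuracy conditions only after averaging over $\lambda(n)$ and $\mu(n)$. It therefore also covers mixed replies whose expected score is within $a\gamma(n)$ of the best.

## 3 The main theorem

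Fix $n$ and normalize the entries of $A$ to $[0,1]$, so that $a=1$. Interpolate $U$ and $V$ linearly, and divide both time and scores by $2+2\delta(n)$. This gives paths on $[0,L]$, where $L=n/(2+2\delta(n))$, driven by a step function $x(t)=(\lambda(t),\mu(t))$. Put
$$z(t)=\int_0^tx,\qquad H(t)=\max U(t)-\min V(t).$$

Let $E$ be the space of pairs $\xi=(p,q)\in\mathbb R^r\times\mathbb R^s$ with $\sum p_i=\sum q_j$. This common sum is the *mass* $\langle\xi\rangle$. Let $E_+$ be the non-negative cone and $E_0$ the hyperplane of mass zero. The alternating form
$$\omega((p,q),(p',q'))=pAq'-p'Aq$$
has rank at most $2d$ on $E_0$, and hence at most $m=2d+2$ on $E$. (This Hamiltonian view of fictitious play is well known; see van Strien [2011].) The *slack*
$$B(\xi,t)=\sum_ip_i(\max U(t)-U_i(t))+\sum_jq_j(V_j(t)-\min V(t))$$
is linear in $\xi$ and non-negative on $E_+$. The update rule and the accuracy conditions give
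$$B(\xi,t)-B(\xi,t')=\langle\xi\rangle(H(t)-H(t'))-\omega(\xi,z(t)-z(t')), \tag{3.1}$$
$$B(x(t),t)\le1. \tag{3.2}$$
The function $H$ is 1-Lipschitz. On pairs of mixed strategies, $|\omega|\le1$ and $B$ is 2-Lipschitz in $t$.

A *window* is a closed interval $I\subset[0,L]$ of positive length $|I|$. Its *chord* is $w_I=\int_Ix$ and its mean is $x_I=w_I/|I|$. Define
$$h(I)=\max_IH-\min_IH,\qquad S(I)=\max\Big\{h(I),\ \max_{t\in I}B(x_I,t)\Big\}.$$
The *level* $S(I)$ is continuous in the endpoints of $I$. By (3.2) it is at most $1+2|I|$.

Let $0<\kappa<1$ and $\eta=\kappa^3$. Adjoin a vector $e$ to $E$ and define the seminorms
$$\|\xi+be\|_I=\int_I|\omega(x(t),\xi)-b|\,dt+\kappa|b||I|,\qquad[\xi]_I=\min_{b\in\mathbb R}\|\xi+be\|_I.$$
For $\xi\in E$ and windows $J\subset I$ we have
$$\kappa\|\xi\|_I\le[\xi]_I\le\|\xi\|_I,\qquad|\omega(w_J,\xi)-b|J||\le\|\xi+be\|_J\le\|\xi+be\|_I. \tag{3.3}$$

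The nearly best replies of the window form the set
$$R(I)=\Big\{\xi\in E_+:\ |\langle\xi\rangle-1|\le\kappa,\ \ \min_{t\in I}B(\xi,t)\le2S(I)\Big\}.$$
If $h(I)>0$, let $N(I)\ge1$ be the largest number of points of $R(I)$ with mutual $[\cdot]_I$-distances at least $\eta h(I)$.

**Theorem 3.1** Let $0<\tau<1$. There are $\kappa$ and $c_0>0$, depending only on $d$ and $\tau$, such that every window with $|I|\ge1$ and $h(I)>0$ satisfies
$$N(I)\ge c_0\Phi(I),\qquad\text{where }\Phi(I)=S(I)^{1-\tau}|I|^{-\tau}.$$

**Proof.** We use lemma 3.5 below, which provides $\kappa$ and a threshold $S_0$. While the current window has level above $S_0$, replace it by the subwindow given by the lemma. The ratio $N/\Phi$ does not increase, and the product of level and length is at least halved. Each new window has level at least 3, hence length at least 1, so the process stops. The last window has $N\ge1$ and $\Phi\le S_0$. Take $c_0=1/S_0$. ■

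Three lemmas prepare for lemma 3.5. From now on $I$ is a fixed window with $h=h(I)>0$ and $\sigma=S(I)$, and all other windows lie in $I$. Note that $h\le\sigma$. Put $D=4(m+1)$.

**Lemma 3.2** There are an atomless probability measure $\nu$ on $I$ and a set $G\subset\operatorname{supp}\nu$ with $\nu(G)\ge1/2$ such that:

a) $h\nu(J)\le h(J)$ for every window $J$, and $|H(t')-H(t)|=h\nu([t,t'])$ for $t\le t'$ in $G$;

b) $\|\cdot\|_J\le D\nu(J)\|\cdot\|_I$ for every window $J$ that meets $G$.

**Proof.** Suppose a minimum point of $H$ on $I$ precedes a maximum point. Let $h\nu$ be the measure of increase of the running maximum of $H$ between these points. In the opposite case use the decrease of the running minimum. On $\operatorname{supp}\nu$ the function $H$ equals this running extremum, which gives a).

Modulo the null space of $\|\cdot\|_I$, the space $E\oplus\mathbb Re$ has dimension at most $m+1$. Choose a basis of unit vectors $b_i$ with maximal determinant (an Auerbach basis). Every $\zeta$ then has coordinates at most $\|\zeta\|_I$ in absolute value. Hence $\|\zeta\|_J\le\nu'(J)\|\zeta\|_I$, where $\nu'(J)=\sum_i\|b_i\|_J$ defines a measure of total mass at most $m+1$.

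By the maximal inequality on the line, the union of the windows with $\nu'(J)>D\nu(J)$ has $\nu$-measure at most $2(m+1)/D=1/2$. Let $G$ be the rest of $\operatorname{supp}\nu$. ■

A window is *good* if it meets $G$. Applying b) to $e$ shows that a good window has $\nu(J)>0$, and so $h(J)>0$. For good $J$ put
$$P_J=\frac{\|\cdot\|_J}{h\nu(J)},\qquad\bar P_J=\frac{[\cdot]_J}{h\nu(J)},\qquad\pi(J)=\frac{|J|}{h\nu(J)}.$$
Then $P_J\le DP_I$, $\bar P_J\le D\bar P_I$ and $P_J(e)=(1+\kappa)\pi(J)$.

A *grid* for $J$ is a finite set $Y\subset E$ with three properties:

- $\bar P_J(y)\le2$ for all $y\in Y$;
- $\bar P_I(y-y')\ge1/(3D)$ for distinct $y,y'\in Y$;
- each $y\in Y$ equals $|I|^{-1}\int_I\varphi(t)x(t)\,dt$ for some function with $|\varphi|\le2/\kappa^2$.

The set $\{0\}$ is always a grid. The next lemma shows that grids multiply packings, and that packings from suitably distant windows add.

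**Lemma 3.3** Let $J_1,\dots,J_k$ be good windows of a common level $\sigma'\in[\kappa\sigma,\sigma]$, with grids $Y_1,\dots,Y_k$. Suppose that $B(x_{J_i},t)>21\sigma'$ whenever $i<j$ and $t\in J_j$. Then
$$N(I)\ge c_1\sum_i|Y_i|\,N(J_i),\qquad c_1=(1+144D)^{-m}.$$

**Proof.** For each $i$ take a set counted by $N(J_i)$. By lemma 3.2a its points have mutual $\bar P_{J_i}$-distances at least $\eta$. For $\xi$ in this set and $y\in Y_i$ put
$$\xi^*=\frac13\xi+\frac{2-\kappa}3x_{J_i}+\frac\kappa3x_I+\frac\eta{24}y.$$
The last two terms together equal $|I|^{-1}\int_I\theta(t)x(t)\,dt$ with $0\le\theta\le2\kappa/3$. Their sum therefore lies in $E_+$ and has slack at most $2\sigma'/3$ throughout $I$. Take $t\in J_i$ with $B(\xi,t)\le2\sigma'$. Then
$$B(\xi^*,t)\le2\sigma',\qquad\xi^*-\tfrac13x_{J_i}\in E_+,\qquad|\langle\xi^*\rangle-1|\le\kappa.$$
In particular $\xi^*\in R(I)$.

Consider two such points from the same window. If they come from different $\xi$, their $\bar P_{J_i}$-distance is at least $\eta/3-4\eta/24=\eta/6$. If they differ only in $y$, their $\bar P_I$-distance is at least $\eta/(72D)$. So in both cases the $\bar P_I$-distance is at least $\eta/(72D)$.

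Now let $\xi^*$, $\xi'^*$ come from $J_i$, $J_j$ with $i<j$, and let $t$, $t'$ be their associated times. Suppose their $\bar P_I$-distance is below $\eta$. By (3.3), $\|\xi^*-\xi'^*\|_I\le\kappa^2h$. For $f=B(\cdot,t')-B(\cdot,t)$, relations (3.1) and (3.3) give
$$|f(\xi^*-\xi'^*)|\le2\kappa h+\kappa^2h\le3\sigma'.$$
Since $f(\xi'^*)\le2\sigma'$, we get $B(\xi^*,t')\le7\sigma'$. Hence $B(x_{J_i},t')\le21\sigma'$, contrary to the hypothesis.

All the points are thus $\eta/(72D)$-separated for $\bar P_I$, which is a norm on a quotient of dimension at most $m$. By comparison of volumes, a ball of radius $\eta$ contains at most $1/c_1$ of them. A maximal $\eta$-separated subset has the required size. ■

Large grids come from chords that are small on $J$ and large on $I$.

**Lemma 3.4** Let $J$ be good with $|J|\ge\kappa|I|$, and let $Q$ be a seminorm with $P_J\le Q\le DP_I$. Let $\zeta_1,\dots,\zeta_k$, where $k\in\{1,2\}$, each be plus or minus a chord, plus a multiple of $e$. Suppose that $\alpha_i\ge\kappa\sigma$ and $\beta_i>0$ satisfy
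$$\|\zeta_i\|_J\le\alpha_i|J|,\qquad Q(\zeta_1)\ge\beta_1,$$
and, if $k=2$, that $Q(\zeta_2+\theta\zeta_1)\ge\beta_2$ for all real $\theta$. Then $J$ has a grid of size at least
$$\frac{P_J(e)}{27\,Q(e)}\prod_{i=1}^k\frac{\beta_i}{\alpha_i\pi(J)}.$$

**Proof.** Take all vectors $\sum n_i\zeta_i/\beta_i$ with integers $|n_i|\le\beta_i/(\alpha_i\pi(J))$. Their number is at least the displayed product. They have $P_J$-norm at most 2 and mutual $Q$-distances at least 1. The coefficient of $\zeta_i$ has absolute value at most $1/(\alpha_i\pi(J))\le1/(\kappa^2|I|)$.

Fix one of these vectors, $y$, and consider those $y'$ that lie within $Q$-distance $1/3$ of some $y+be$. For such $y'$ we have $|b|P_J(e)\le13/3$. The values of $b$ belonging to two different $y'$ differ by at least $1/(3Q(e))$. So there are at most $1+26Q(e)/P_J(e)\le27Q(e)/P_J(e)$ such $y'$.

Choose a maximal subset that is $1/3$-separated for $Q$ modulo $\mathbb Re$, and drop the $e$-components. The result is a grid of the stated size. ■

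**Lemma 3.5** There are $\kappa$ and $S_0$, depending only on $d$ and $\tau$, with the following property. If $\sigma>S_0$, then $I$ contains a window $J$ with
$$h(J)>0,\qquad S(J)\ge3,\qquad S(J)|J|\le\tfrac12\sigma|I|,\qquad\frac{N(J)}{\Phi(J)}\le\frac{N(I)}{\Phi(I)}.$$

**Proof.** We call such a $J$ a *successor*. We shall use the identity
$$\frac{\Phi(I)}{\Phi(J)}=\frac\sigma{S(J)}\Big(\frac{S(J)|J|}{\sigma|I|}\Big)^\tau. \tag{3.4}$$
Below, $c_2\in(0,1)$ is a small constant depending only on $m$, and $c=c_1c_2$. Choose in turn an integer $M\ge4$ and numbers $\Lambda_1\ge M$, $\Lambda_2\ge\Lambda_1$, $\kappa\le1/\Lambda_2$ such that
$$(2/M)^\tau\le c,\qquad\Lambda_1^\tau\ge\frac{48M}c,\qquad\Lambda_2^\tau\ge\frac{48M\Lambda_1}c,\qquad\Lambda_2\kappa^\tau\le c. \tag{3.5}$$
Put $S_0=3\Lambda_2$. We distinguish

- case A: $h\le\sigma/\Lambda_1$, where we put $\Lambda=\Lambda_1$;
- case B: $h>\sigma/\Lambda_1$, where we put $\Lambda=\Lambda_2$.

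In both cases let $\sigma'=\sigma/\Lambda\ge3$.

*Step 1: a reference time.* In case A we have $\sigma=B(x_I,t_0)$ for some $t_0\in I$. By (3.1) and (3.2),
$$\int_I\omega(x(t),z(t)-z(t_0))\,dt\ge(\sigma-1-h)|I|\ge\tfrac12\sigma|I|.$$
Modulo the kernel of $\omega$, choose among the vectors $z(t)-z(t_0)$, $t\in I$, a basis of their span with maximal determinant. All these vectors then have coordinates in $[-1,1]$. So some $t_1\in I$ satisfies $\|z(t_1)-z(t_0)\|_I\ge\sigma|I|/(2m)$.

By the triangle inequality we can choose $o\in\{t_0,t_1\}$ and shrink $G$, keeping $\nu(G)\ge1/4$, so that
$$\|z(t)-z(o)\|_I\ge\frac{\sigma|I|}{4m}\qquad(t\in G). \tag{3.6}$$
Define the measure $\rho(J)=\int_JB(x(t),o)\,dt$. In case B leave $G$ unchanged and let $\rho(J)=|J|$.

*Step 2: blocks.* A *block* is a window that is maximal under inclusion among those of level at most $\sigma'$. By continuity a block has level exactly $\sigma'$. Every window containing a block has level at least $\sigma'$.

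Windows of length at most 1 lie in blocks, so finitely many blocks cover $I$. A minimal subcover splits into two families of disjoint blocks. In one of these families the good blocks have total $\nu$-measure at least $1/8$.

Divide these good blocks into groups. A block longer than $|I|/M$ forms a group by itself. The others are grouped according to which of the $M$ equal parts of $I$ contains their left endpoint. There are at most $2M$ groups, so some group $\mathcal B$ has total $\nu$-measure at least $1/(16M)$. Either $\mathcal B$ is a single block, or it lies in a window of length at most $2|I|/M$.

Suppose some $J\in\mathcal B$ has $|J|<\kappa|I|$. Lemma 3.3 with the grid $\{0\}$ gives $N(I)\ge cN(J)$, while (3.4) is at most $\Lambda\kappa^\tau\le c$. Then $J$ is a successor. So we may assume $|J|\ge\kappa|I|$ for all $J\in\mathcal B$.

*Step 3: selection.* For $J\in\mathcal B$, let $J^*$ be the smallest window containing all $t\in\bigcup\mathcal B$ with $B(x_J,t)\le21\sigma'$. Then $J\subset J^*$. Let $w$ be the chord of $J^*$ and $g$ the increment of $H$ across $J^*$. Applying (3.1) at the endpoints of $J^*$ gives
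$$\int_J|\omega(x(t),w)-g|\,dt\le42\sigma'|J|. \tag{3.7}$$

Select a remaining block $J\in\mathcal B$ with the smallest ratio $\rho(J)/\nu(J)$. Remove all remaining blocks contained in $J^*$, including $J$, and let $W(J)$ be their total $\nu$-measure. Repeat until no block remains. Each selected block satisfies
$$\nu(J^*)\ge W(J),\qquad\rho(J^*)\ge W(J)\,\rho(J)/\nu(J). \tag{3.8}$$

A block selected after $J$ can meet $J^*$ only if it contains an endpoint of $J^*$. There are at most two such blocks. Colouring in reverse order of selection, we divide the selected blocks into three classes, each of which satisfies the hypothesis of lemma 3.3. One class has
$$\sum W(J)\ge\frac1{48M}. \tag{3.9}$$

Steps 4 and 5 show that either a successor exists, or every selected block $J$ has a grid of size at least
$$c_2\Lambda_1W(J)\ \text{ in case A},\qquad c_2(\Lambda_2/\Lambda_1)W(J)\ \text{ in case B}. \tag{3.10}$$
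This suffices. Indeed, lemma 3.3 with (3.5), (3.9) and (3.10) gives $N(I)\ge\Lambda^{1-\tau}N(J)$ for the block of the class with smallest $N(J)$. By (3.4) this block is a successor.

*Step 4: case A.* Let $J$ be selected. Take $t_*\in J\cap G$ and put $u=z(t_*)-z(o)$. By (3.1),
$$\omega(x(t),u)=B(x(t),o)-B(x(t),t_*)+H(t_*)-H(o).$$
Every window $J'\supset J$ has $h\le\sigma'\le S(J')$. Hence
$$\|u\|_{J'}\le\rho(J')+2S(J')|J'|,\qquad\omega(w_{J'},u)\ge\rho(J')-2S(J')|J'|. \tag{3.11}$$

Suppose first that $S(J^*)>\sigma$. Then $J^*\ne J$, so $|J^*|\le2|I|/M$. By continuity some $J'$ with $J\subset J'\subset J^*$ has level $\sigma$. For this window (3.4) is at most $c$, and lemma 3.3 with the grid $\{0\}$ shows that it is a successor. So we may assume $S(J^*)\le\sigma$.

Suppose next that $\rho(J')\le4S(J')|J'|$ for $J'=J$ or $J'=J^*$. Apply lemma 3.4 to $J'$ with
$$Q=DP_I,\qquad\zeta_1=u,\qquad\alpha_1=6S(J'),\qquad\beta_1=\frac{\sigma|I|}{4mh},$$
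as (3.6) and (3.11) allow. This gives a grid of size at least $c_2\sigma/S(J')$, so $N(I)\ge c\,N(J')\sigma/S(J')$. Either $J'=J$ or $|J'|\le2|I|/M$, and in both cases $S(J')|J'|\le2\sigma|I|/M$. By (3.4) and (3.5), $J'$ is a successor.

Otherwise (3.11) gives $\|u\|_J\le2\rho(J)$ and $\omega(w,u)\ge\rho(J^*)/2$. Since $u$ is plus or minus a chord, (3.3) yields
$$\|w+\theta u\|_I\ge|\omega(u,w)|\ge\rho(J^*)/2\qquad\text{for all }\theta.$$
By (3.7) and $|g|\le\sigma'$ we also have $\|w\|_J\le43\sigma'|J|$. Apply lemma 3.4 to $J$ with $Q=DP_I$, $\zeta_1=u$, $\zeta_2=w$ and
$$\alpha_1=\frac{2\rho(J)}{|J|}\ge8\sigma',\qquad\beta_1=\frac{\sigma|I|}{4mh},\qquad\alpha_2=43\sigma',\qquad\beta_2=\frac{\rho(J^*)}{2h}.$$
Here $P_J(e)/Q(e)=\pi(J)h/(D|I|)$. So the grid has size at least
$$c_2\,\frac\sigma{\sigma'}\,\frac{\rho(J^*)\nu(J)}{\rho(J)}\ge c_2\Lambda_1W(J),$$
by (3.8).

*Step 5: case B.* Since $h/\sigma'>\Lambda_2/\Lambda_1$, it is enough to find a grid of size at least $c_2hW(J)/\sigma'$. If $hW(J)\le8\sigma'$, take $\{0\}$.

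Suppose $hW(J)>8\sigma'$. Each endpoint of $J^*$ lies in a good block. Such a block contains a point of $G$, and both its oscillation of $H$ and its $h\nu$-measure are at most $\sigma'$. Lemma 3.2a and (3.8) give
$$|g|\ge h\nu(J^*)-4\sigma'\ge\tfrac12h\nu(J^*).$$
Put $\zeta_1=w+ge$. By (3.7) and $\kappa|g|\le\sigma'$ we have $\|\zeta_1\|_J\le43\sigma'|J|$. By (3.3) and $\omega(w,w)=0$ we have $\|\zeta_1\|_{J^*}\ge|g||J^*|$.

Apply lemma 3.4 with $Q=\max(P_J,P_{J^*})$, $\alpha_1=43\sigma'$ and $\beta_1=|J^*|/2$. The grid has size at least
$$\frac{c_2|J^*|}{\sigma'\max\{\pi(J),\pi(J^*)\}}\ge\frac{c_2hW(J)}{\sigma'},$$
again by (3.8). This proves (3.10). ■

## 4 The proof of theorem 2.2

Keep the normalization of section 3. Let $I=[0,L]$, $h=h(I)$ and $\sigma=S(I)$. We show that
$$h\le CL^{1-\frac1{2d+2}+\varepsilon}, \tag{4.1}$$
where $C$ denotes constants depending only on $d$ and $\varepsilon$. Since $h\le L$, we may assume $L\ge1$ and $h>0$. Take $\tau=(d+1)\varepsilon$ in theorem 3.1.

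It remains to bound $N(I)$ from above. Write $\xi\in R(I)$ as $\xi_0+\langle\xi\rangle x_I$ with $\xi_0\in E_0$. Then $\|\xi_0\|_I\le4L$.

The value $\|\xi_0\|_I$ is determined by the functional $\omega(\cdot,\xi_0)$. This functional is determined by its restriction to $E_0$ and its value at $x_I$. So $\xi_0$ ranges over a ball of radius $4L$ in a normed quotient of dimension at most $2d+1$.

The remaining direction is short. Applying (3.1) at times $0$ and $L$ gives $\|x_I\|_I\le2\sigma+h\le3\sigma$. Covering the ball and the segment separately, and using $h\le\min(L,\sigma)$, we obtain
$$N(I)\le C\,(L/h)^{2d+1}\,\sigma/h.$$

Comparison with theorem 3.1, together with $\sigma\le3L$, gives
$$h^{2d+2}\le CL^{2d+1}(\sigma L)^\tau\le CL^{2d+1+2\tau}.$$
This is (4.1). In the original units $|\Delta(n)-\Delta(0)|\le a(2+2\delta(n))h$, and (2.2) follows. ■

## 5 Games that attain the exponent

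As in Daskalakis and Pan [2014], Wang [2025] and Abernethy, Lazarsfeld and Wibisono [2026], we embed a slow play repeatedly in a larger game. Here one extra row must allow about $k^2$ repetitions. This is achieved by an oscillation against a slowly moving wall, a device borrowed from Ulam [1961].

We describe the columns by a concave function $F$ on $\mathbb R^r$, to be thought of as $\min V$ in terms of the cumulative play of player I. A *play* for $F$ is a pair of Lipschitz paths $X(t),U(t)\in\mathbb R^r$ such that for almost all $t$:

- $\dot X(t)$ is a mixed strategy supported on the largest coordinates of $U(t)$;
- $F(Z)\le F(X(t))+\dot U(t)\cdot(Z-X(t))+1$ for all $Z$.

Its *gain* is the increment of $\Gamma=\max U-F(X)$. Where $\dot U$ is an exact supergradient, both terms of $\Gamma$ have derivative $\dot U\cdot\dot X$ almost everywhere, so $\Gamma$ is constant. Scores are *tied* if they are all equal.

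Lipschitz constants refer to the $\ell_1$-norm. If $F$ is $K$-Lipschitz, the second condition forces $|\dot U_i|\le K$. The symbol $\mathbf 1$ denotes a vector of ones. Constants implied by $\asymp$ and $O$ depend only on $r$.

**Lemma 5.1** For each $r$ there are a strictly positive mixed strategy $\bar p$ and a constant $K_r\ge1$ with the following property. For every sufficiently large integer $k$ there are a concave $K_r$-Lipschitz function $F$ and a play on $[0,\ell]$ with gain $g$ such that:

a) at every point of the line $\mathbb R\bar p$, some multiple of $\mathbf 1$ is a supergradient of $F$;

b) $X(0)=0$, $X(\ell)=\ell\bar p$, and the scores are tied at both ends;

c) $\ell\asymp k^{2r}$ and $g\asymp k^{2r-1}$.

**Proof.** For $r=1$ let $F(X)=-X^2/(2k^2)$ on $[-k^2,k^2]$, continued by its tangents. Take $\ell=k^2$, $X(t)=t$ and $\dot U(t)=F'(t-k)$. The tangent at $t-k$ exceeds $F$ at $t$ by $1/2$, so this is a play. Its gain is $k$.

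Suppose the lemma holds for $r$, with data $F,\bar p,\ell,g$. We construct the data for $r+1$.

*Step 1: a raising and a lowering play.* Add $(K_r+1)\mathbf 1\cdot X$ to $F$ and $(K_r+1)\mathbf 1$ to $\dot U$. The gain is unchanged, and all slopes now lie in $[1,K]$ with $K=2K_r+1$. In particular $F$ is increasing. Put
$$F_0(\xi)=\min\{F(\ell\bar p+\xi),\,F(\ell\bar p-\xi)\}-F(\ell\bar p),\qquad\psi(x)=F_0(x\bar p).$$
Then $\psi$ is even and concave, $\psi(0)=0$, and $1\le|\psi'|\le K$ almost everywhere. By a), $\psi'(x)\mathbf 1$ is a supergradient of $F_0$ at $x\bar p$ for almost all $x$.

Since $0\le X(t)\le\ell\bar p$, there are two plays for $F_0$, both tied at their ends:

- the *raising* play $(X(t)-\ell\bar p,\ U(t))$ runs from $-\ell\bar p$ to $0$ and has gain $g$;
- the *lowering* play $(\ell\bar p-X(\ell-t),\ U(\ell-t))$ runs from $0$ to $\ell\bar p$ and has gain $-g$.

*Step 2: the new function.* Put
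$$b=4K\ell,\qquad b_1=5(K+1)b,\qquad P=8b_1,\qquad T=4Pb_1/g\asymp k\ell.$$
For large $k$ we have $g\le b/8$ and $T\ge4P$. We define a wall position $\phi(t)$ and a target energy $\mathcal E_*(t)$. On $[0,4kT]$ they run $k$ times through the following four phases. Each phase has length $T$, and all changes are linear.

| phase | $\mathcal E_*$ | $\phi$ |
|---|---|---|
| 1 | from $b$ to $b_1$ | $2b$ |
| 2 | $b_1$ | from $2b$ to $3b$ |
| 3 | from $b_1$ to $b$ | $3b$ |
| 4 | $b$ | from $3b$ to $2b$ |

Outside $[0,4kT]$ put $\mathcal E_*=b$ and $\phi=2b$. Both functions have slopes at most $g/(4P)<1$ in absolute value.

The derivative $\phi'$ has total variation $4kb/T=O(1)$. Hence there is a piecewise linear $O(1)$-Lipschitz function $\chi$ such that $\chi$ and $\chi+\phi$ are both concave: take $\chi''=-|\phi''|$.

For $X=(\hat X,X_{r+1})\in\mathbb R^{r+1}$ write $\xi=\hat X-X_{r+1}\bar p$, $x=\mathbf 1\cdot\xi$ and $t=\mathbf 1\cdot X$. Define
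$$F_1(X)=F_0(\xi)+\min\{\chi(t),\ x+\phi(t)+\chi(t)\}.$$
This function is concave and $K'$-Lipschitz with $K'=O(1)$. It satisfies a) for $\bar p_1=\frac12(\bar p,1)$, because $\xi=0$ on $\mathbb R\bar p_1$ and $F_0$ is maximal at $0$.

Let $\iota=1$ when $x<-\phi(t)$, which we call *contact* with the wall, and $\iota=0$ otherwise. A supergradient $v$ of $F_0$ at $\xi$ gives the supergradient
$$(v,\,-v\cdot\bar p)+\iota\,(\mathbf 1,-1)+(\chi'+\iota\phi')(\mathbf 1,1) \tag{5.1}$$
of $F_1$. The same holds for supergradients with tolerance 1.

*Step 3: the new play.* Put
$$u=\max_{i\le r}U_i-U_{r+1},\qquad\mathcal E=\tfrac12|u|-\psi(x)+\max\{0,-x-\phi(t)\}.$$
Start with all scores tied, $t=0$ and $\xi=x\bar p$, where $x>0$ and $\psi(x)=-b$. Then $t$ is the elapsed time, and initially $\mathcal E=\mathcal E_*$.

In *free motion* player I uses $(\bar p,0)$ while $u>0$ and row $r+1$ while $u<0$. The scores follow (5.1) with $v=\psi'(x)\mathbf 1$. The first $r$ scores stay tied, $\xi$ stays on $\mathbb R\bar p$, and
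$$\dot x=\operatorname{sign}u,\qquad\dot u=2\psi'(x)+2\iota,\qquad\dot{\mathcal E}=-\iota\phi',\qquad\dot\Gamma=0.$$
So $x$ oscillates with unit speed and $|x|\le\mathcal E$. At each turning point all $r+1$ scores are tied.

Whenever $x$ passes $-\ell$ from the left, we make a decision. If $\mathcal E\le\mathcal E_*$, we replace the free motion from $x=-\ell$ to $x=0$ by the raising play. Otherwise we replace the free motion from $x=0$ to $x=\ell$ by the lowering play. The inserted play uses the first $r$ rows, and its score derivative serves as $v$ in (5.1). There is no contact during it.

The insertion is legitimate if $\mathcal E>2K\ell$. Indeed, it starts with $u/2\ge\mathcal E-K\ell$ and has $|\dot u|\le2K$, so $u$ stays positive. Apart from the common term $\chi$, it changes each of the first $r$ scores by the increment of $\psi$ plus $\pm g$. It changes $U_{r+1}$ by the opposite amount. Hence it changes both $\mathcal E$ and $\Gamma$ by $\pm g$.

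We claim that $|\mathcal E-\mathcal E_*|\le2g$ outside the inserted plays. As long as this holds, $3K\ell\le\mathcal E\le2b_1$. So the insertions are legitimate, and a full oscillation takes time at most $P$. Apart from the jump $\pm g$, the difference $\mathcal E-\mathcal E_*$ therefore drifts by at most $g/2$ before the first decision and between consecutive decisions. The jump is directed towards zero. By induction the difference is at most $3g/2$ in absolute value at decisions, and at most $2g$ in between. This proves the claim.

Stop at the first turning point after time $4kT$. The duration is $\asymp k^2\ell$, and the gain is
$$\int\iota\,\phi'\,dt+O(g).$$
In phases 1 and 3 we have $\phi'=0$. In phase 4 there is no contact, since $|x|\le b+2g<2b$.

In phase 2 we have $\mathcal E>4(K+1)b$, so the left turning points lie below $-4b$. Each oscillation then spends time at least $2b$ in contact. The phase contains at least $T/(2P)$ full oscillations, so it contributes between $b^2/P$ and $b$ to the integral. The total gain is therefore $\asymp k\ell$.

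*Step 4: the endpoints.* The play runs from some $X^0$ to some $X^1\ge X^0$, and it is tied at both ends. Choose $t_0,t_1=O(k^2\ell)$ with $t_0\bar p_1\le X^0$ and $X^1\le t_1\bar p_1$. Replace $F_1$ by
$$\min\{F_1(X),\ \ F_1(X^0)+K'\mathbf 1\cdot(X-X^0),\ \ F_1(X^1)-K'\mathbf 1\cdot(X-X^1)\}.$$
Property a) persists. The first term is the minimum for $X^0\le X\le X^1$, the second for $X\le X^0$, and the third for $X\ge X^1$.

Prefix the straight path from $t_0\bar p_1$ to $X^0$, with $\dot U=K'\mathbf 1$. Append the straight path from $X^1$ to $t_1\bar p_1$, with $\dot U=-K'\mathbf 1$. Along both paths the scores stay tied and the gain is zero. A translation along $\bar p_1$ now gives b). The new duration is $\asymp k^{2r+2}$ and the new gain is $\asymp k^{2r+1}$. ■

**Proof of theorem 2.3.** Take the least admissible $k$ in lemma 5.1 with $\ell\ge n/\gamma$. Then $k\asymp(n/\gamma)^{1/(2r)}$. Dilate time, $X$, $U$ and the graph of $F$ by the factor $\theta=n/\ell\le\gamma$. The play now has duration $n$, tolerance $\theta$ and gain $ng/\ell\asymp n(\gamma/n)^{1/(2r)}$. Normalize so that $F(0)=0$ and $U(0)=0$.

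For $j=1,\dots,n$ define the affine function
$$F_j(Z)=\int_{j-1}^j\{F(X(t))+\dot U(t)\cdot(Z-X(t))+\theta\}\,dt\ \ge\ F(Z).$$
Let $F_{n+1}$ be a tangent of $F$ at $X(n)$, and let $F_{n+2}(Z)=3K_r\mathbf 1\cdot Z$. Let column $j$ of $A$ be the gradient of $F_j$, and put $V_j(0)=F_j(0)$. Then $2K_r\le a\le4K_r$.

At stage $j\le n$, player I uses $X(j)-X(j-1)$ and player II uses column $j$. The resulting scores are $U(i)$ and $V_j(i)=F_j(X(i))\ge F(X(i))$.

A row used at stage $j$ is maximal at some time in $[j-1,j]$. So at time $j-1$ it is within $2K_r\le a\gamma$ of the maximum. For the column used,
$$V_j(j-1)\le F(X(j-1))+\theta+K_r\le\min V(j-1)+a\gamma.$$
Hence the system has accuracy $\gamma$, and it can be continued after stage $n$ by best replies.

Finally, $\min V(0)=0$ and $\min V(n)=F(X(n))$. So $\Delta(0)=0$ and $\Delta(n)$ equals the gain. ■

## 6 Conclusions and remarks

Among bounds for weakened fictitious play that depend on the matrix only through its range and its interaction rank $d$, the critical exponent is $1/(2d+2)$. Each additional dimension of interaction adds two to its denominator, however many pure strategies there are.

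This applies to games in extensive form. If the tree has $k$ terminal nodes, the strategic form is a sum of $k$ matrices of rank at most one. So (2.2) holds with $d=k$, even when the number of pure strategies is exponential in $k$.

Three questions remain open here. We do not know whether $\varepsilon$ can be dropped from (2.2). We have not optimized the dependence of $C(d,\varepsilon)$ on $d$. Finally, theorem 2.3 uses accuracy $\gamma\ge1$, non-zero initial scores $V(0)$ and a matrix that depends on $n$. Theorem 2.2 also covers exact fictitious play started from zero, but we do not claim that its exponent is optimal for that smaller class or for a single fixed game.
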